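\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Set}[1]{\mathcal{#1}}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\av}[1]{\overline{\{#1\}}_T}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\inflow}{in}
\DeclareMathOperator{\outflow}{out}

\begin{document}

\title{A Short Proof of the Delay-Cost Tradeoff for\\
Decentralized Control of Generalized Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicast services use a network efficiently when packets are duplicated on the
way to their destinations. Cai, Llorca, Tulino, and Molisch designed a
decentralized forwarding and duplication algorithm, GDCNC, and showed that it
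attains an $[\mathcal{O}(V),\mathcal{O}(1/V)]$ tradeoff between queue backlog
and excess cost. Their proof, like the standard drift-plus-penalty analysis,
first characterizes the stability region and constructs an optimal stationary
randomized policy. In this paper, we remove that stage. We hold a backlog vector
fixed and average the max-weight inequality over the entire run of an arbitrary
competing policy. Two substitutions in the resulting bound give the tradeoff
with its original constants. The setting is the original one: fixed link
capacities, linear costs, bounded i.i.d.\ arrivals, initially empty queues, and,
for the backlog bound, a rate margin at every queue. We also show that a margin
for undivided packets alone bounds the sum over nodes of the longest queue, and
give an example in which the same bound fails for the total backlog.
\end{abstract}

\begin{IEEEkeywords}
Multicast, distributed control, back-pressure, Lyapunov drift-plus-penalty,
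weak duality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{nteractive} applications such as conferencing, multiplayer
games, and factory automation deliver one data stream to many receivers. A
network carrying such a stream must decide where to forward each packet and
where to duplicate it. It should do so online, from local information, and at
low cost.

Cai, Llorca, Tulino, and Molisch \cite{cai,caiicc} solved this problem by
queuing each packet according to the set of destinations it has yet to reach.
Their main theorem \cite[Theorem~2]{cai} bounds the backlog and the cost of the
resulting \emph{generalized distributed cloud network control} (GDCNC)
algorithm. We give a shorter, self-contained proof of that theorem.

\subsection{Related Work}

The back-pressure algorithm and its quadratic Lyapunov analysis are due to
Tassiulas and Ephremides \cite{te}. The Lyapunov drift-plus-penalty (LDP) method
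\cite{neely} adds cost minimization, and \cite{feng} applies it to unicast cloud
networks. For multicast traffic, \cite{umw} gives a throughput-optimal policy
that is centralized.

One line of analysis compares the algorithm with a \emph{stationary randomized
policy}. This requires a preliminary theorem stating that such policies achieve
the optimum \cite[Ch.~4]{neely}. The proof in \cite{cai} takes this route. It
characterizes the stability region by static flows, extracts a cost-optimal
randomized policy for a perturbed arrival rate, uses the independence of that
policy from the queues, and lets the perturbation vanish, which uses continuity
of the optimal cost. The shortest general version of the argument that we know
is Neely's \cite{simple}. It still starts from the equality of the dynamic and
static optima, which it quotes from \cite{neely}, and it uses a Lagrange
multiplier to bound the cost from below.

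A second line views max-weight as a \emph{dual method} \cite{hn,vl}. The closest
work to ours is by Huang and Neely \cite{hn}, who bound the drift through the
dual function. Our Lemma~\ref{lem:dual} is a weak duality inequality of the same
kind as \cite[Corollary~1]{hn}. There it is deduced from a convexified static
problem, Carath\'eodory's theorem, and the absence of a duality gap. Finally,
\emph{universal scheduling} \cite{universal} compares the algorithm directly
with lookahead policies, but its error term grows with the lookahead window.

\subsection{Contributions}

We show that the preliminary theorem is unnecessary. The dual inequality follows
from the \emph{definition} of the optimal cost if the backlog vector is held
fixed while the competing policy runs forever. The quadratic drift estimate, the
telescoping sum, and the passage from second moments to mean rates are standard
\cite{neely,simple}; we include their proofs. Our contributions are the
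following.
\begin{enumerate}
\item We prove \cite[Theorem~2]{cai} with the same constants, for fixed
capacities, linear costs, bounded i.i.d.\ arrivals, and initially empty queues
(Theorem~\ref{thm:main}). The proof uses no static program, optimal policy,
Lagrange multiplier, or continuity of the optimal cost. The cost bound holds for
every horizon, and also on the boundary of the stability region.
\item The backlog bound assumes a rate margin at every queue. Under a margin for
undivided packets only, we prove the corresponding bound for the sum over nodes
of the longest queue (Proposition~\ref{prop:node}).
\item We give a three-node example in which the coefficient of $V$ in the
backlog bound is exact, and in which Proposition~\ref{prop:node} would be false
for the total backlog.
\end{enumerate}
No result of \cite{cai} is assumed. Its characterization of the stability region
is recovered afterwards (Corollary~\ref{cor:region}).

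\textbf{Organization:} Sections~\ref{sec:model}--\ref{sec:queue} set up the
model, the policy space, and the queues. Section~\ref{sec:alg} contains the
algorithm and the complete proof. Section~\ref{sec:ext} gives two extensions,
Section~\ref{sec:example} works out the example, and Section~\ref{sec:end}
concludes.

\textbf{Notation:} Vector inequalities and $[\,\cdot\,]^+=\max\{\cdot,0\}$ are
taken entrywise, and a maximum over the empty set is $0$. The expected average
of a process over $T$ slots is written
$\av{z(t)}\triangleq\frac1T\sum_{t=0}^{T-1}\E{z(t)}$.

\section{System Model}\label{sec:model}

We use the model of \cite{cai}, writing destination sets as sets instead of
binary vectors.

\subsection{Network Model}

The network is a finite directed graph $(\Set V,\Set E)$ operating in slots
$t=0,1,\dots$. Link $(i,j)$ carries at most $C_{ij}>0$ packets per slot, at cost
$e_{ij}\ge0$ per packet. Packet amounts are real numbers. Let $C_{\max}$ be the
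largest capacity and $\delta_{\max}$ the largest node degree, counting incoming
and outgoing links.

\subsection{In-network Packet Duplication}

Fix a set $\Set D\subseteq\Set V$ of $D\ge1$ destinations. The \emph{status} of
a packet is the set $q\subseteq\Set D$ of destinations it must still reach. A
packet of status $q$ that enters node $i$ is delivered there if $i\in q$. In
either case it continues with status $q\setminus\{i\}$, and it leaves the
network if this set is empty. The queues are therefore indexed by
\[
\Set N=\{(i,q): i\in\Set V,\ \emptyset\ne q\subseteq\Set D\setminus\{i\}\}.
\]
For $\bm z\in\mathbb R^{\Set N}$ and any $q\subseteq\Set D$, we let $z_i^{(q)}$
refer to the queue that a status $q$ packet joins at node $i$:
\begin{equation}\label{eq:convention}
z_i^{(q)}\triangleq z_i^{(q\setminus\{i\})},\qquad z_i^{(\emptyset)}\triangleq0.
\end{equation}

The \emph{duplication choices} at node $i$ form the set
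$\Omega_i=\{(q,s):(i,q)\in\Set N,\ s\subseteq q\}$. Applying $(q,s)$ on link
$(i,j)$ removes a status $q$ packet from node $i$, transmits a copy of status
$s$ to $j$, and reloads a copy of status $q\setminus s$ at $i$.

\subsection{Arrival Model}

The exogenous arrivals $\bm a(t)\in\mathbb R_+^{\Set N}$ are i.i.d.\ with mean
$\bm\lambda$, and no node receives more than $A_{\max}$ of them in one slot. In
\cite{cai}, all new packets have status $\Set D$; we do not need this
restriction.

\section{Policy Space and Network Stability Region}\label{sec:policy}

A decision $\bm\mu$ specifies the amount $\mu_{ij}^{(q,s)}$ of each duplication
choice on each link. It is taken from
\[
\Set F=\Big\{\bm\mu\ge\bm0:\ \sum\nolimits_{(q,s)\in\Omega_i}\mu_{ij}^{(q,s)}
\le C_{ij}\ \text{ for all }(i,j)\in\Set E\Big\}
\]
and costs $\ip{\bm e}{\bm\mu}=\sum_{(i,j)}e_{ij}\sum_{(q,s)}\mu_{ij}^{(q,s)}$.
Let $\outflow(\bm\mu)$ and $\inflow(\bm\mu)$ in $\mathbb R_+^{\Set N}$ be the
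amounts that $\bm\mu$ removes from and adds to each queue. Their difference is a
linear map $R\bm\mu\triangleq\outflow(\bm\mu)-\inflow(\bm\mu)$. By the
definition of a duplication choice,
\begin{equation}\label{eq:R}
\ip{\bm z}{R\bm\mu}=\sum_{(i,j)\in\Set E}\ \sum_{(q,s)\in\Omega_i}
\big[z_i^{(q)}-z_i^{(q\setminus s)}-z_j^{(s)}\big]\,\mu_{ij}^{(q,s)}.
\end{equation}

\begin{definition}\label{def:adm}
A \emph{policy} is a random sequence $\bm\nu(t)\in\Set F$. It is
\emph{admissible} for $\bm x\in\mathbb R^{\Set N}$ if it conserves flow at every
queue, i.e., $\av{R\bm\nu(t)}\to\bm x$ as $T\to\infty$. Its \emph{cost} is
$\liminf_{T\to\infty}\av{\ip{\bm e}{\bm\nu(t)}}$. The \emph{stability region}
$\Lambda$ is the set of $\bm x$ that have an admissible policy, and
$h^\star(\bm x)$ is the infimum of the costs of those policies.
\end{definition}

Conservation includes the queues at destination nodes, since one destination may
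not discard packets intended for another. Negative entries of $\bm x$ are
allowed, but occur only in Section~\ref{sec:example}.

\begin{remark}\label{rem:limits}
The definition in \cite{cai} also presumes that every flow variable has a
limiting time average. This changes neither $\Lambda$ nor $h^\star$. By bounded
convergence, a policy admissible in that sense is admissible in ours, with the
same cost. Conversely, given a policy admissible for $\bm x$ in our sense, take
horizons $T$ along which its cost is approached and $\av{\bm\nu(t)}$ converges
to some $\bm f$ in the compact convex set $\Set F$ (as in
\cite[Lemma~2]{simple}). Then $R\bm f=\bm x$, so the constant policy $\bm f$ is
admissible in the sense of \cite{cai}, with the same cost. This remark only
matches the two conventions; the proof of Theorem~\ref{thm:main} does not use
it.
\end{remark}

\section{Queuing System}\label{sec:queue}

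Let $\bm Q(t)\in\mathbb R_+^{\Set N}$ be the backlog vector, with
$\bm Q(0)=\bm0$. Let $\bm\mu(t)\in\Set F$ be the scheduled flow and
$h(t)=\ip{\bm e}{\bm\mu(t)}$ its cost. The queuing dynamics
\cite[(5)--(7)]{cai} read
\begin{equation}\label{eq:dyn}
\bm Q(t+1)\le\big[\bm Q(t)-\outflow(\bm\mu(t))\big]^++\inflow(\bm\mu(t))+\bm a(t).
\end{equation}
When a queue holds fewer packets than are scheduled, the spare capacity is
either wasted or filled with dummy packets \cite[Remark~4]{cai}. In both cases,
let $\tilde{\bm\mu}(t)$ be the flow of real packets, so that
$\bm0\le\tilde{\bm\mu}(t)\le\bm\mu(t)$. The real packets in a queue are those
that have entered it and not left, and they are part of its backlog. Hence
\begin{equation}\label{eq:real}
\bm0\le\sum_{t=0}^{T-1}\big[\bm a(t)-R\tilde{\bm\mu}(t)\big]\le\bm Q(T).
\end{equation}

\section{Generalized Distributed Cloud Network Control}\label{sec:alg}

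\subsection{The Algorithm}

Fix $V\ge0$ and define the weights
\begin{equation}\label{eq:weight}
w_{ij}^{(q,s)}(\bm z)=z_i^{(q)}-z_i^{(q\setminus s)}-z_j^{(s)}-Ve_{ij}.
\end{equation}

\textbf{GDCNC} \cite{cai}: In slot $t$, each link $(i,j)$ finds a choice
$(q,s)\in\Omega_i$ of largest weight $w_{ij}^{(q,s)}(\bm Q(t))$. It gives that
choice its whole capacity if the weight is positive, and idles otherwise. Ties
may be broken by any rule that does not use future arrivals.

By \eqref{eq:convention}, the term $Q_j^{(s)}(t)$ is the backlog of the queue
that the transmitted copy joins, also when $j\in s$. Appendix~\ref{app:weights}
shows why the weights in \cite{cai} must be read this way. By \eqref{eq:R}, the
decision of GDCNC attains, at $\bm z=\bm Q(t)$, the maximum
\begin{equation}\label{eq:W}
W(\bm z)\triangleq\max_{\bm\mu\in\Set F}
\big[\ip{\bm z}{R\bm\mu}-V\ip{\bm e}{\bm\mu}\big]
=\sum_{(i,j)\in\Set E}C_{ij}\max_{(q,s)\in\Omega_i}
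\big[w_{ij}^{(q,s)}(\bm z)\big]^+.
\end{equation}

\subsection{Lyapunov Drift-plus-Penalty}

As in \cite{cai}, let $L(t)=\|\bm Q(t)\|_2^2/2$ and
$B=(2\delta_{\max}C_{\max}+A_{\max})^2/2$. For $Q,b,c\ge0$,
\[
([Q-b]^++c)^2\le(Q-b)^2+c^2+2Qc=Q^2+b^2+c^2+2Q(c-b).
\]
Apply this to each entry of \eqref{eq:dyn}, with $\bm b=\outflow(\bm\mu(t))$ and
$\bm c=\inflow(\bm\mu(t))+\bm a(t)$. At any one node, the entries of $\bm b$ sum
to at most $\delta_{\max}C_{\max}$, and those of $\bm c$ to at most
$\delta_{\max}C_{\max}+A_{\max}$. Their squares thus sum to at most $2B$. Since
$\bm c-\bm b=\bm a(t)-R\bm\mu(t)$, GDCNC satisfies
\[
L(t+1)-L(t)+Vh(t)\le|\Set V|B+\ip{\bm Q(t)}{\bm a(t)}-W(\bm Q(t)).
\]
Each $\bm Q(t)$ is bounded and independent of $\bm a(t)$. Taking expectations
and averaging over $t<T$ gives
\begin{equation}\label{eq:ldp}
\frac{\E{L(T)}}{T}+V\,\av{h(t)}
\le|\Set V|B+\av{\ip{\bm Q(t)}{\bm\lambda}-W(\bm Q(t))}.
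\end{equation}

\subsection{Performance Analysis}

Let $\bm1\in\mathbb R^{\Set N}$ be the all-ones vector. Thus
$\bm\lambda+\epsilon\bm1$ adds rate $\epsilon$ to every queue, as it does in
\cite[Appendix~D]{cai} and in \cite{caiicc}.

\begin{theorem}[Delay-cost tradeoff]\label{thm:main}
Let $\bm\lambda\in\Lambda$. For every $V>0$ and $T\ge1$, GDCNC satisfies
\begin{equation}\label{eq:cost}
\av{h(t)}\le h^\star(\bm\lambda)+\frac{|\Set V|B}{V}.
\end{equation}
For every $V\ge0$ and every $\epsilon>0$ with
$\bm\lambda+\epsilon\bm1\in\Lambda$, it satisfies
\begin{equation}\label{eq:backlog}
\limsup_{T\to\infty}\av{\|\bm Q(t)\|_1}\le\frac{|\Set V|B}{\epsilon}
+\frac{h^\star(\bm\lambda+\epsilon\bm1)-h^\star(\bm\lambda)}{\epsilon}\,V.
\end{equation}
\end{theorem}

The following lemma replaces both the characterization of $\Lambda$ and the
optimal randomized policy.

\begin{lemma}\label{lem:dual}
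For all $\bm z\in\mathbb R^{\Set N}$ and $\bm x\in\Lambda$, we have
$W(\bm z)\ge\ip{\bm z}{\bm x}-Vh^\star(\bm x)$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:W}, any policy $\bm\nu$ admissible for $\bm x$ satisfies
$\ip{\bm z}{R\bm\nu(\tau)}\le W(\bm z)+V\ip{\bm e}{\bm\nu(\tau)}$ in every slot
$\tau$. With $\bm z$ fixed, take the expected average over $\tau<T$, then the
limit inferior in $T$, and then the infimum over $\bm\nu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dual} holds for every $\bm z$, hence for every realization of
$\bm Q(t)$. Inserting it in \eqref{eq:ldp} gives, for all $\bm x\in\Lambda$,
\begin{equation}\label{eq:master}
\frac{\E{L(T)}}{T}+V\,\av{h(t)}+\av{\ip{\bm Q(t)}{\bm x-\bm\lambda}}
\le|\Set V|B+Vh^\star(\bm x).
\end{equation}

Take $\bm x=\bm\lambda$. The third term vanishes and the first two are
nonnegative. This proves \eqref{eq:cost}, and also gives
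$\|\E{\bm Q(T)}\|_2^2\le2\,\E{L(T)}=\mathcal O(T)$. Hence
$\E{\bm Q(T)}/T\to\bm0$, and \eqref{eq:real} shows that the policy
$\tilde{\bm\mu}$ is admissible for $\bm\lambda$. As
$\tilde{\bm\mu}(t)\le\bm\mu(t)$, the definition of $h^\star$ yields
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\av{h(t)}\ge h^\star(\bm\lambda).
\end{equation}
Combining \eqref{eq:master} and \eqref{eq:lower}, we obtain
\begin{equation}\label{eq:general}
\limsup_{T\to\infty}\av{\ip{\bm Q(t)}{\bm x-\bm\lambda}}
\le|\Set V|B+V\big[h^\star(\bm x)-h^\star(\bm\lambda)\big]
\quad\text{for all }\bm x\in\Lambda.
\end{equation}
Take $\bm x=\bm\lambda+\epsilon\bm1$ and divide by $\epsilon$ to get
\eqref{eq:backlog}.
\end{IEEEproof}

Theorem~\ref{thm:main} contains \cite[Theorem~2]{cai}, which states the two
bounds for limiting averages and for $\bm\lambda$ interior to $\Lambda$. Raising
$V$ brings the cost within $\mathcal O(1/V)$ of the optimum, at the price of an
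$\mathcal O(V)$ backlog. In the proof, the time index $\tau$ of the competing
policy is averaged out before the backlog $\bm Q(t)$ appears. This is why that
policy need not be stationary, optimal, or independent of the queues.

\section{Extensions}\label{sec:ext}

\subsection{Rate Margin for Undivided Packets Only}

When all new packets have status $\Set D$, it is natural to index arrival rates
by nodes, as in \cite[Section~III]{cai}. An interior point of that region has a
margin in the direction $\bm u\in\mathbb R_+^{\Set N}$ that adds one status
$\Set D$ packet at each node, i.e., $\ip{\bm z}{\bm u}=\sum_iz_i^{(\Set D)}$.
Such a margin also controls every queue.

\begin{proposition}\label{prop:node}
Let $V\ge0$ and $\epsilon>0$. If $\bm\lambda$ and $\bm\lambda+\epsilon\bm u$
belong to $\Lambda$, then GDCNC satisfies
\begin{equation}\label{eq:node}
\limsup_{T\to\infty}\ \sum_{i\in\Set V}\av{\max\nolimits_qQ_i^{(q)}(t)}
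\le\frac{|\Set V|B}{\epsilon}
+\frac{h^\star(\bm\lambda+\epsilon\bm u)-h^\star(\bm\lambda)}{\epsilon}\,V.
\end{equation}
\end{proposition}

\begin{IEEEproof}
For $\bm z\ge\bm0$, define $\hat z_i^{(q)}=\max_{m\subseteq q}z_i^{(m)}$, which
is consistent with \eqref{eq:convention}. Given a link $(i,j)$ and
$(q,s)\in\Omega_i$, choose a nonempty $m\subseteq q$ with
$z_i^{(m)}=\hat z_i^{(q)}$. Since $m\setminus s\subseteq q\setminus s$ and
$m\cap s\subseteq s$,
\[
w_{ij}^{(q,s)}(\hat{\bm z})
\le z_i^{(m)}-z_i^{(m\setminus s)}-z_j^{(m\cap s)}-Ve_{ij}
=w_{ij}^{(m,\,m\cap s)}(\bm z).
\]
Hence $W(\bm z)\ge W(\hat{\bm z})$ by \eqref{eq:W}. Apply Lemma~\ref{lem:dual}
to $\hat{\bm z}$ and $\bm\lambda+\epsilon\bm u$, and use $\hat{\bm z}\ge\bm z$
and $\bm\lambda\ge\bm0$, to get
\[
W(\bm z)\ge\ip{\bm z}{\bm\lambda}+\epsilon\sum_{i\in\Set V}\max_qz_i^{(q)}
-Vh^\star(\bm\lambda+\epsilon\bm u).
\]
Insert this in \eqref{eq:ldp} and use \eqref{eq:lower}.
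\end{IEEEproof}

Each node has at most $2^D-1$ queues, so the limit superior of the average total
backlog is at most $2^D-1$ times the right side of \eqref{eq:node}. In
particular, GDCNC stabilizes every arrival vector interior to the node-indexed
region.

\subsection{Multicast Network Stability Region}

The characterization that precedes the tradeoff in \cite{cai} can now be placed
after it. The next statement is \cite[Theorem~1]{cai}, phrased for membership in
$\Lambda$ as in \cite{caiicc}.

\begin{corollary}\label{cor:region}
A vector $\bm x\ge\bm0$ belongs to $\Lambda$ if and only if $R\bm f\ge\bm x$ for
some $\bm f\in\Set F$. In that case, a stationary randomized policy admissible
for $\bm x$ attains the cost $h^\star(\bm x)$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:region}.
\end{IEEEproof}

\section{A Numerical Example}\label{sec:example}

\subsection{Network Setup}

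Take a source $o$ and destinations $\Set D=\{d_1,d_2\}$. Each link $(o,d_k)$ has
capacity $10$ and unit cost $1$. Each return link $(d_k,o)$ has capacity $2$ and
cost $0$. Exactly five packets of status $\Set D$ arrive at $o$ per slot. With
the queues ordered as
\[
(o,\Set D),\quad(o,\{d_1\}),\quad(o,\{d_2\}),\quad(d_1,\{d_2\}),\quad(d_2,\{d_1\}),
\]
we have $\bm\lambda=(5,0,0,0,0)$ and $\bm u=(1,0,0,1,1)$.

Let $\bm y=(2,1,1,1,1)$ count the remaining destinations of each queue. For
$\bm z=\bm y$, the bracket in \eqref{eq:R} is $1$ if $j\in s$ and $0$ otherwise,
so it is at most $e_{ij}$. Hence $h^\star(\bm x)\ge\ip{\bm y}{\bm x}$. Equality
holds if $\bm x=R\bm f$ for some $\bm f\in\Set F$ that uses each link $(o,d_k)$
only with $d_k\in s$. Such a flow exists in the following cases.
\begin{itemize}
\item For $\bm x=\bm\lambda$, $\bm\lambda+\bm u$, or $\bm\lambda+\bm1$: forward
the arrivals at $d_1$ and $d_2$ to $o$, apply $(\Set D,\{d_1\})$ on $(o,d_1)$ to
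all status $\Set D$ packets, and send all status $\{d_k\}$ packets from $o$ to
$d_k$. The forward links carry at most $8$ packets each, and the return links at
most $1$.
\item For $\bm x=\bm\lambda-\bm1$: on each link $(o,d_k)$, use one unit of
$(\Set D,\{d_k\})$ and one unit of $(\Set D,\Set D)$.
\end{itemize}
Therefore
\[
h^\star(\bm\lambda-\bm1)=4,\quad h^\star(\bm\lambda)=10,\quad
h^\star(\bm\lambda+\bm u)=14,\quad h^\star(\bm\lambda+\bm1)=16.
\]

\subsection{Backlog Performance}

Applying \eqref{eq:general} with $\bm x=\bm\lambda-\bm1$ and with
$\bm x=\bm\lambda+\bm1$ gives
\[
6V-3B\le\liminf_{T\to\infty}\av{\|\bm Q(t)\|_1}
\le\limsup_{T\to\infty}\av{\|\bm Q(t)\|_1}\le6V+3B.
\]
We draw two conclusions, both with $\epsilon=1$. First, the coefficient of $V$
in \eqref{eq:backlog} is exact for this network. Second, the right side of
\eqref{eq:node} equals $4V+3B$, which is below the average total backlog once
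$V>3B$. Thus \eqref{eq:backlog} becomes false if $\bm1$ is replaced by $\bm u$:
the all-ones vector in \cite[Theorem~2]{cai} has to be indexed by queues, as it
is in Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:end}

We proved the delay-cost tradeoff of GDCNC, in its original setting and with its
original constants, from the quadratic drift estimate and one averaging
argument. Comparing a fixed backlog vector with the whole run of a competing
policy removes the need to characterize the stability region beforehand. The
same inequality handles a rate margin for undivided packets only, and determines
the backlog of a three-node network up to an additive constant.

\appendices

\section{Proof of Corollary~\ref{cor:region}}\label{app:region}

\emph{Necessity:} Let $\bm x\in\Lambda$. By Remark~\ref{rem:limits},
$h^\star(\bm x)$ is the infimum of $\ip{\bm e}{\bm f}$ over the nonempty compact
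set $\{\bm f\in\Set F:R\bm f=\bm x\}$. Let $\bm f$ attain it. In each slot, let
link $(i,j)$ give its whole capacity to $(q,s)$ with probability
$f_{ij}^{(q,s)}/C_{ij}$, and idle with the remaining probability. This policy
has mean flow $\bm f$, so it is admissible for $\bm x$ and costs
$h^\star(\bm x)$.

\emph{Sufficiency:} Suppose that $R\bm f\ge\bm x\ge\bm0$ with $\bm f\in\Set F$.
Run GDCNC with $V=0$ and constant arrivals $\bm a(t)=\bm x$. For
$\bm z\ge\bm0$, we have $W(\bm z)\ge\ip{\bm z}{R\bm f}\ge\ip{\bm z}{\bm x}$. The
bound \eqref{eq:ldp} was derived without assuming $\bm\lambda\in\Lambda$, so it
gives $\E{L(T)}=\mathcal O(T)$. As before, $\E{\bm Q(T)}/T\to\bm0$, and
\eqref{eq:real} shows that $\tilde{\bm\mu}$ is admissible for $\bm x$.

\section{Notes on the Weights at Destination Nodes}\label{app:weights}

The notation of \cite{cai} also keeps a permanently empty queue $(j,s)$ whenever
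$j\in s$, although its dynamics place an arriving status $s$ copy in queue
$(j,s\setminus\{j\})$. The weight \eqref{eq:weight} must use the latter queue.

To see this, suppose that $Q_j^{(s)}(t)$ were read as $0$ for $j\in s$, and
consider the network of Section~\ref{sec:example}, where
$\bm\lambda+\bm1\in\Lambda$. On both forward links, $(\Set D,\Set D)$ would
always have the largest weight among the choices with $q=\Set D$. Break ties in
its favor. Then every packet leaving queue $(o,\Set D)$ places a copy in one of
the two destination queues. These queues together drain at most four packets per
slot, while five packets arrive at $o$. The total backlog would grow linearly
for every $V$, so no finite backlog bound could hold.

\end{document}
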